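# Efficient jump-preserving regression with missing covariates, independent errors of unknown density and a selection probability that may vanish in the tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a piecewise Lipschitz regression curve with finitely many unknown jumps when the covariate is missing at random. The design density is positive and Lipschitz. The errors are independent of the covariate, and their unknown density has finite variance and finite Fisher information. Existing oracle efficiency results assume that the selection probability is parametric and bounded away from zero. Here it needs neither a model nor smoothness. It must be locally bounded below on an open set that contains a specified window around the range of the curve, and zero elsewhere. We construct an estimator that is equivalent, to first order, to an oracle that knows the selection probability, the error density and the jumps. The equivalence holds throughout the design interval after a shift of order $1/n$, and it is uniform if the error score has four moments. At continuity points the asymptotic variance attains a local minimax bound for the kernel-smoothed curve. It never exceeds the variance of inverse probability weighting with the true weights, and it stays finite when that variance is infinite. The jumps are located at rate $1/n$ with the exact local minimax constant for absolute loss.

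**Mathematics Subject Classification.** 62G08, 62G20, 62D10.

**Keywords and phrases:** Jump-preserving estimation, missing covariates, oracle efficiency, adaptive estimation, local asymptotic minimax bound.

## 1. Introduction

Consider the regression model
$$Y=g(X)+\varepsilon. \tag{1.1}$$
The covariate $X$ has density $p$ on $[0,1]$. The error $\varepsilon$ is independent of $X$ and has mean zero, variance $\sigma^2$ and density $f$. The functions $g$, $p$ and $f$ are unknown, and $g$ may have jumps.

With complete data this problem has a long history. Müller [1] estimated a jump first and then smoothed on either side of it. Qiu [2] and Gijbels *et al.* [3] preserved jumps by choosing among local linear fits. A jump can be located at rate $1/n$; see Gijbels *et al.* [4] and, for step functions, Grønneberg *et al.* [5]. Change points between unknown distributions were studied by Carlstein [6] and Dümbgen [7]. Ritov [8] obtained efficient estimators when the change is small.

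Now let $\delta$ indicate that $X$ is recorded, and suppose that $X$ is missing at random (MAR):
$$\mathbb P(\delta=1\mid X,Y)=\pi(Y). \tag{1.2}$$
The usual remedy is inverse probability weighting (IPW), due to Horvitz and Thompson [9]. Wang *et al.* [10] combined it with local linear smoothing. Efromovich [11] gave a series estimator that is rate-minimax under MAR and sharp-minimax when the covariate is missing completely at random. Cai *et al.* [12] proved that, for smooth $g$, estimating a parametric $\pi$ changes the IPW local linear estimator by $O_{\mathbb P}(n^{-1/2})$, uniformly on interior intervals. These last two papers allow heteroscedastic errors, which we do not.

The closest work is that of Rabhi, Allal and Kadiri [13], who treat (1.1)–(1.2) with jumps. Their main result, Theorem 2.5, states the same oracle property for an IPW version of the estimator in [3]. It requires a correct parametric model for $\pi$ and a positive lower bound on $\pi(Y)$. The lower bound fails for every nonconstant logistic $\pi$ when the errors are normal. Moreover, the oracle being matched is itself inefficient in general.

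This paper weakens both requirements and matches a better oracle. We assume that $f$ has finite Fisher information and that $\pi$ satisfies the window condition (C5) below. This condition allows $\pi$ to be discontinuous, to decay arbitrarily fast, or to vanish in the tails. Under these and routine conditions on $p$, $g$ and the kernel, we prove three things.

1. One estimator is first-order equivalent, across the design interval, to a likelihood oracle that knows $\pi$, $f$ and the jumps (Theorem 2.4).
2. At continuity points its asymptotic variance is the smallest possible for the given kernel, and is in general strictly below that of the oracle in [12, 13] (Theorems 2.2 and 2.5).
3. It recovers the number of jumps and locates them with the exact local minimax risk (Theorems 2.3 and 2.6).

We know of no earlier estimator that attains this variance with both $f$ and $\pi$ unknown, even for continuous $g$.

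Several ingredients are borrowed. The use of independent errors to recover a curve from part of the response distribution comes from truncated regression; see Lewbel and Linton [14] and Chen [15]. One-step adaptation with sample splitting is due to Bickel [16]. Linton and Xiao [17] adapted to an unknown $f$ in nonparametric regression with complete data. Choosing a score by minimising an estimated variance follows Newey [18]. The oracle uses the conditional likelihood score of response-selective sampling [19]. Our weights are weighting-class adjustments [20], and Bayes estimation of a discontinuity follows Ibragimov and Has'minskii [21]. The main new step is to centre an estimated score, and to recover the level of the curve, at nearly the rate $n^{-1/2}$ when $\pi$ is rough and the tails cannot be reweighted.

Section 2 contains the lower bounds, the estimator and the main results. Section 3 compares variances in examples, and Section 4 concludes. All proofs are in Appendix A.

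## 2. Methodology and main results

We observe $n$ independent copies of $(\delta,\delta X,Y)$. The jumps are at $s_1<\dots<s_J$ in $(0,1)$, with sizes $d_j=g(s_j)-g(s_j-)\ne0$. The number $J\ge0$ is fixed and unknown. Put $s_0=0$ and $s_{J+1}=1$. The *pieces* are the intervals $[s_j,s_{j+1})$, the last one being closed. Let $\Theta$ be the closure of the range of $g$.

### 2.1. Review of the weighted jump-preserving method

The estimator in [13] computes left, right and centred local linear fits with weights $\delta_i/\pi(Y_i)$, and chooses among them by their residual mean squares. Let $K$ be the kernel and $h$ the bandwidth. At an interior continuity point $x$, the asymptotic variance in [13, Theorems 2.4 and 2.8] can be written as
$$\frac{\int K^2}{nh\,p(x)}\;\mathbb E\frac{\varepsilon^2}{\pi(g(x)+\varepsilon)}. \tag{2.1}$$

We keep local linear smoothing, in its equivalent kernel form. If $\Pi$ is the piece containing $x$, set
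$$L_x(z)=\frac1hK\Big(\frac{z-x}h\Big)\frac{\mu_2-\mu_1(z-x)/h}{\mu_0\mu_2-\mu_1^2}\,\mathbf 1_\Pi(z),\qquad \mu_k=\int_{(\Pi-x)/h}u^kK(u)\,du. \tag{2.2}$$
Then $\int L_x=1$, and $g_h(x)=\int L_x\,g$ is $g(x)$ plus the usual local linear bias.

### 2.2. Bounds when $\pi(Y)$ and $f$ are known

Let $\ell=-f'/f$, with $\ell=0$ where $f=0$. Fix $A>0$ and put
$$\rho(u)=(1-u^2/A^2)_+^4,\qquad \psi=-\rho',\qquad H(u)=\mathbb E\rho(\varepsilon-u).$$
Let $U$ be the open set of points having a neighbourhood on which $\pi$ is almost everywhere bounded below by a positive constant. We use the following assumptions.

**(C1)** $\sigma^2<\infty$, $f$ is absolutely continuous, and $\mathbb E\ell^2(\varepsilon)<\infty$.

**(C2)** $p$ is Lipschitz and positive on $[0,1]$.

**(C3)** $g$ is Lipschitz on each piece.

**(C4)** $K$ is a symmetric Lipschitz probability density supported in $[-1,1]$. Also $nh^3\to\infty$, and $h=O(n^{-c})$ for some $c>0$.

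**(C5)** $H$ has a unique maximiser $t$, and $H''(t)<0$. The function $\pi$ vanishes almost everywhere outside $U$, and $\Theta+t+[-A,A]\subset U$.

**Remark 2.1.** The condition on $H$ holds for every error law once $A\ge6\sigma$. For normal or Laplace errors it holds for every $A>0$, with $t=0$ (Proposition 2.7). The condition on $\pi$ holds whenever $\pi$ is bounded below on bounded sets, because then $U=\mathbb R$. Thus (C5) replaces the global lower bound (A6) and the parametric model (A7) of [13]. Finite Fisher information and the polynomial upper bound on $h$ are not assumed in [13].

Define
$$\bar\ell(\theta)=\frac{\mathbb E\,\pi(\theta+\varepsilon)\ell(\varepsilon)}{\mathbb E\,\pi(\theta+\varepsilon)},\qquad I(\theta)=\mathbb E\,\pi(\theta+\varepsilon)\{\ell(\varepsilon)-\bar\ell(\theta)\}^2 .$$
Our oracle is
$$g^*(x)=g_h(x)+\frac1n\sum_{i=1}^nL_x(X_i)\varphi_i^*,\qquad \varphi_i^*=\frac{\delta_i\{\ell(\varepsilon_i)-\bar\ell(g(X_i))\}}{p(X_i)\,I(g(X_i))}. \tag{2.3}$$
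It is the linearised local likelihood fit based on the law of $Y$ given $X$ and $\delta=1$, with the true pieces. Note that $\mathbb E(\varphi^*\mid X)=0$ and $\mathbb E(\varphi^{*2}\mid X=z)=1/\{p(z)^2I(g(z))\}$.

Fix a continuity point $x\in(0,1)$ and let $k_n(z)=(nh)^{-1/2}K((z-x)/h)$. Let $\mathbb P_\lambda$ be the model with the same $f$ and $\pi$, with curve $g_\lambda=g+\lambda k_n$, and with design density proportional to $p\,\{1-\lambda\bar\ell(g(x))k_n\}$. By (C4), these perturbations tend to zero in Lipschitz norm.

**Theorem 2.2.** *Assume (C1)–(C4). Let $\theta=g(x)$, and suppose that $\mathbb E\pi(\theta+\varepsilon)>0$.*

*(i) With the infimum taken over all estimators $T$, which may depend on $f$ and $\pi$,*
$$\lim_{M\to\infty}\liminf_{n\to\infty}\ \inf_T\sup_{|\lambda|\le M}nh\,\mathbb E_\lambda\Big(T-\int L_x\,g_\lambda\Big)^2\ \ge\ \frac{\int K^2}{p(x)I(\theta)}.$$

*(ii) We have $1/I(\theta)\le\mathbb E\{\varepsilon^2/\pi(\theta+\varepsilon)\}$. When the right side is finite, equality holds if and only if $I(\theta)\varepsilon=\pi(\theta+\varepsilon)\{\ell(\varepsilon)-\bar\ell(\theta)\}$ almost surely. For normal errors this means that $\pi$ is constant almost everywhere.*

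Some restriction like (C5) is therefore needed. If the errors are Laplace and $\pi$ vanishes on $(-\infty,g(x)]$, then $I(g(x))=0$ and the bound in (i) is infinite.

For the jump at $s_j$, define the finite measures
$$\nu_j^\pm(dy)=p(s_j)\,\pi(y)\,f(y-g(s_j\pm))\,dy .$$
Let $u$ be uniform on $[-V,V]$. Observe a Poisson process on $[-V,V]\times\mathbb R$ with intensity $dz\,\nu_j^-(dy)$ for $z<u$ and $dz\,\nu_j^+(dy)$ for $z\ge u$. Let $r_j(V)$ be the Bayes risk for estimating $u$ under absolute loss, and put $R_j=\sup_{V>0}r_j(V)$. The total masses of $\nu_j^-$ and $\nu_j^+$ may differ, so the frequency of complete cases also carries information about $s_j$.

Let $\mathbb P_{j,u}$ be the model in which this jump is moved to $s_j+u/n$. The branch of $g$ that becomes longer is continued as a constant.

**Theorem 2.3.** *Under (C1)–(C3) and (C5), we have $0<R_j<\infty$ and*
$$\lim_{V\to\infty}\liminf_{n\to\infty}\ \inf_T\sup_{|u|\le V}n\,\mathbb E_{j,u}|T-s_j-u/n|\ \ge R_j .$$
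*Here $T$ may use everything about the model except $u$.*

### 2.3. Estimation when $\pi(Y)$ and $f$ are unknown

Put
$$\Lambda=\log n,\qquad m=\lfloor n/\Lambda\rfloor,\qquad \omega=\Lambda^4/n,\qquad b=m^{-1/2}.$$
Split the sample into pilot parts $\mathcal S_1,\dots,\mathcal S_4$, each of size $m$, and a main part $\mathcal S_0$ of size $n_0=n-4m$. Ties are broken by a fixed measurable rule. A quantity that is undefined is set to zero; the proofs show that this has probability $O(n^{-2})$.

**Step 1: rough jump positions.** For each interval $[k\omega,(k+1)\omega)\subset[0,1]$, let
$$\widehat F_k(y)=(m\omega)^{-1}\#\{i\in\mathcal S_1:\ \delta_i=1,\ k\omega\le X_i<(k+1)\omega,\ Y_i\le y\}.$$
Flag interval $k$ if $\sup_y|\widehat F_{k-1}(y)-\widehat F_{k+1}(y)|>\Lambda^{-1/2}$. Let $\widehat J$ be the number of maximal runs of flagged intervals, and let $\tilde s_j$ be the midpoint of run $j$.

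The points $\tilde s_j$ cut $[0,1]$ into intervals. Divide each of these into equal *cells* $G$ of length between $\Lambda^{-8}$ and $2\Lambda^{-8}$. Divide each cell into equal *blocks* $D$ of length between $n^{-1/3}$ and $2n^{-1/3}$.

**Step 2: weights.** Consider the *bins* $B_k=[kb,(k+1)b)\subset[-\Lambda,\Lambda]$. Let $N_k$ count the responses of $\mathcal S_2$ in $B_k$, and let $M_k$ count the complete cases among them. On $B_k$ put $\widehat w=\min(N_k/M_k,\Lambda^2)$, with $\widehat w=\Lambda^2$ if $M_k=0$. Outside the bins put $\widehat w=1$.

Call $B_k$ *usable* if $N_k\le\Lambda M_k+\Lambda^4$. Let $\widehat U$ be the closure of the union of the usable bins.

**Step 3: pilot curve.** For each block $D$, maximise
$$\widehat H_D(\theta)=\frac1{m|D|}\sum_{i\in\mathcal S_3}\delta_i\mathbf 1_D(X_i)\,\widehat w(Y_i)\,\rho(Y_i-\theta)$$
over those $\theta$ for which $[\theta-A,\theta+A]\subset\widehat U$. On $D$, let $\tilde g$ be the maximiser and $\tilde p$ the maximum. These estimate $g+t$ and $H(t)p$. Because $\varepsilon$ is independent of $X$, neither $t$ nor $H(t)$ depends on the block.

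**Step 4: level and score.** Write $\tilde\varepsilon_i=Y_i-\tilde g(X_i)$ and $v_i=\delta_i\widehat w(Y_i)/\tilde p(X_i)$. Let $\bar Y$ be the mean of all $n$ responses. With sums over $\mathcal S_4$, estimate $t$ by
$$\widehat t=\frac{\sum\delta_i\widehat w(Y_i)\rho(\tilde\varepsilon_i)\tilde g(X_i)}{\sum\delta_i\widehat w(Y_i)\rho(\tilde\varepsilon_i)}+\frac{\sum\delta_i\widehat w(Y_i)\psi(\tilde\varepsilon_i)}{\sum\delta_i\widehat w(Y_i)\psi'(\tilde\varepsilon_i)}-\bar Y. \tag{2.4}$$
The first two terms estimate $\mathbb Eg(X)+t$. The tails of $Y$ enter only through $\bar Y$, which needs no weights.

For a cell $G$ and a function $a$, put
$$\widehat P_G(a)=\frac1{m|G|}\sum_{i\in\mathcal S_4}\mathbf 1_G(X_i)v_i\,a(\tilde\varepsilon_i),\qquad \widehat Q_G(a)=\frac1{m|G|}\sum_{i\in\mathcal S_4}\mathbf 1_G(X_i)v_i^2a^2(\tilde\varepsilon_i).$$
Let $\mathcal A_G$ consist of the functions $a\in C^1(\mathbb R)$ with two properties:

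- $|a|$, $|a'|$ and the Lipschitz constant of $a'$ are at most $\Lambda$;
- $a(y-\tilde g(z))=0$ whenever $z\in G$ and $y\notin\widehat U$.

This set is compact in $C^1$. Let $a_G$ minimise $\widehat Q_G$ over $\mathcal A_G$ subject to
$$\widehat P_G(a')=1,\qquad \widehat P_G(a)=\widehat P_G(\psi)/\widehat P_G(\psi'). \tag{2.5}$$
The second constraint centres the score while cancelling the first-order error of the pilot. Set $\widehat\varphi_i=v_ia_G(\tilde\varepsilon_i)$ if $\delta_i=1$ and $X_i\in G$, and $\widehat\varphi_i=0$ if $\delta_i=0$.

**Step 5: final jump positions.** Partition $\mathbb R$ into $\lceil n^{1/6}\rceil$ equal subintervals of $[-n^{1/12},n^{1/12}]$ and the remaining set. Let $B(y)$ be the part containing $y$. For each part $B$, put
$$\widehat\nu_j^\pm(B)=\frac{1+\#\{i\in\mathcal S_2:\ \delta_i=1,\ Y_i\in B,\ 2\omega<\pm(X_i-\tilde s_j)\le2\omega+n^{-1/3}\}}{mn^{-1/3}},$$
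and let $|\widehat\nu_j^\pm|$ be the sum over the parts.

Draw $\xi$ uniformly on $[-1,1]$, independently of the data. Let $W_j$ be the interval with centre $\tilde s_j+\xi\Lambda^9/n_0$ and radius $\Lambda^9/n_0$. Take the median of the density on $W_j$ proportional to
$$s\mapsto\exp\{-n_0s(|\widehat\nu_j^-|-|\widehat\nu_j^+|)\}\prod_{i\in\mathcal S_0:\ \delta_i=1,\ X_i\in W_j,\ X_i<s}\frac{\widehat\nu_j^-(B(Y_i))}{\widehat\nu_j^+(B(Y_i))}. \tag{2.6}$$
Let $\widehat s_j$ be the point of $[\tilde s_j-2\omega,\tilde s_j+2\omega]$ nearest to this median.

**Step 6: final curve.** Define $\widehat L_x$ by (2.2), using the pieces determined by the $\widehat s_j$. The estimator is
$$\widehat g(x)=\int\widehat L_x\,\tilde g-\widehat t+\frac1{n_0}\sum_{i\in\mathcal S_0}\widehat L_x(X_i)\widehat\varphi_i. \tag{2.7}$$

By Theorem 2.3, no estimator can match the true jump positions exactly, so the jumps must be aligned before $\widehat g$ is compared with $g^*$. When $\widehat J=J$, let $\widehat\tau$ be the piecewise linear bijection of $[0,1]$ that fixes $0$ and $1$ and sends each $s_j$ to $\widehat s_j$. Otherwise let $\widehat\tau$ be the identity. Write $\mathbb E'$ for expectation given the pilot parts.

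**Theorem 2.4 (oracle efficiency).** *Under (C1)–(C5), $\mathbb P(\widehat J\ne J)=O(n^{-2})$ and $\sup_x|\widehat\tau(x)-x|=O_{\mathbb P}(1/n)$. Moreover:*

*(i) For some constant $C$,*
$$\sup_{x\in[0,1]}\Big|\widehat g(\widehat\tau(x))-g_h(x)-\frac1{n_0}\sum_{i\in\mathcal S_0}\big\{L_x(X_i)\widehat\varphi_i-\mathbb E'L_x(X_i)\widehat\varphi_i\big\}\Big|=O_{\mathbb P}(n^{-1/2}\log^Cn).$$

*(ii) For every nonrandom sequence $x_n\in[0,1]$, with the left limits $s_j-$ allowed as points,*
$$\widehat g(\widehat\tau(x_n))-g^*(x_n)=o_{\mathbb P}\big((nh)^{-1/2}\big).$$

*(iii) If in addition $\mathbb E\ell^4(\varepsilon)<\infty$, then*
$$\sup_{x\in[0,1]}|\widehat g(\widehat\tau(x))-g^*(x)|=o_{\mathbb P}\big(\{\log n/(nh)\}^{1/2}\big).$$

*The same statements hold with $\widehat g(x)$ in place of $\widehat g(\widehat\tau(x))$, for $x$ outside the closed intervals joining $s_j$ to $\widehat s_j$.*

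The next result gives the limit laws. Put
$$\sigma_n^2(x)=\frac{\int L_x^2}{n\,p(x)I(g(x))},\qquad \widehat d_j=\widehat g(\widehat s_j)-\widehat g(\widehat s_j-).$$

**Theorem 2.5.** *Assume (C1)–(C5).*

*(i) If $x_n\in[0,1]$ and $n|x_n-s_j|\to\infty$ for $j=1,\dots,J$, then*
$$\frac{\widehat g(x_n)-g_h(x_n)}{\sigma_n(x_n)}\xrightarrow{\mathcal D}\mathcal N(0,1).$$

*(ii) For each jump,*
$$\frac{\widehat d_j-\{g_h(s_j)-g_h(s_j-)\}}{\{\sigma_n^2(s_j)+\sigma_n^2(s_j-)\}^{1/2}}\xrightarrow{\mathcal D}\mathcal N(0,1).$$

*(iii) At a continuity point $x\in(0,1)$, under $\mathbb P_\lambda$ for any fixed $\lambda$,*
$$\sqrt{nh}\Big(\widehat g(x)-\int L_x\,g_\lambda\Big)\xrightarrow{\mathcal D}\mathcal N\Big(0,\frac{\int K^2}{p(x)I(g(x))}\Big).$$

If $g$ is twice continuously differentiable near $x$ and $nh^5=O(1)$, then for $\lambda=0$ the centring in (iii) may be replaced by $g(x)+\frac12h^2g''(x)\int u^2K(u)\,du$. The bias is thus the same as in [13], while the variance (2.1) is replaced by the bound of Theorem 2.2.

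**Theorem 2.6.** *Assume (C1)–(C3) and (C5), and put $\widehat s_j=0$ if $\widehat J<j$. Then for every $j\le J$ and every $V>0$,*
$$\limsup_{n\to\infty}\sup_{|u|\le V}n\,\mathbb E_{j,u}|\widehat s_j-s_j-u/n|\le R_j .$$

### 2.4. Choice of procedure parameters

The limits above do not depend on $A$, which only has to satisfy (C5).

**Proposition 2.7.** *Assume (C1). The function $H$ has a unique maximiser $t$, with $H''(t)<0$, in each of the following cases.*

*(i) $A\ge6\sigma$. Then $|t|<A/4$.*

*(ii) $f$ is symmetric and nonincreasing on $[0,\infty)$, and $f(A)<f(0)$. Then $t=0$.*

For normal or Laplace errors, $U$ may therefore be an arbitrarily thin neighbourhood of $\Theta$, provided that $A$ is small enough.

When $U=\mathbb R$, the constant $A$ can be chosen from the data. Take the smallest integer power of $2$ that is at least six times the sample standard deviation of $Y$. With probability tending to one, this equals one of at most two fixed numbers. Both are at least $6\sigma$, because $\operatorname{Var}Y\ge\sigma^2$. The oracle is the same for both, so Theorem 2.4(ii)–(iii) and Theorem 2.5 remain true for this choice.

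The powers of $\log n$ in Steps 1–5 were chosen to keep the proofs short. They are not meant for practical sample sizes.

## 3. Numerical comparisons

Table 1 lists the factor that multiplies $\int K^2/\{nh\,p(x)\}$ at a point where $g(x)=0$. The entries come from closed formulas; no simulation is involved.

For $f(e)=\frac12\exp(-|e|)$ we have $\ell=\operatorname{sign}$. Hence $I(0)=4P_+P_-/(P_++P_-)$, where $P_\pm=\mathbb E\pi(\varepsilon)\mathbf 1\{\pm\varepsilon>0\}$. In the logistic case $P_+=\frac12\log2$ and $P_-=\frac12(1-\log2)$. For standard normal errors,
$$I(0)=\mathbb E\pi(\varepsilon)\varepsilon^2-\{\mathbb E\pi(\varepsilon)\varepsilon\}^2/\mathbb E\pi(\varepsilon).$$

**Table 1.** Asymptotic variance factors. The last row assumes $\sup g+A<1$.

| Errors | $\pi(y)$ | IPW with true $\pi$ | Estimator (2.7) |
|---|---|---|---|
| Laplace | $1/2$ | 4 | 2 |
| Laplace | $1/\{1+\exp(-y)\}$ | $\infty$ | 2.35 |
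| Normal | $1$ for $y\le0$, $0.1$ for $y>0$ | 5.5 | 3.17 |
| Normal | $1$ for $y\le0$, $0.01$ for $y>0$ | 50.5 | 5.10 |
| Normal | $\mathbf 1\{y\le1\}$ | inconsistent | 1.89 |

## 4. Conclusion

Under (C1)–(C5), ignorance of the selection probability, the error density and the jumps costs nothing to first order in estimating the curve, apart from a shift of order $1/n$. The jump positions that determine this shift attain the local minimax risk.

The results have limits. The distance to the efficient oracle is proved to be of smaller order than the estimation error, but not $O_{\mathbb P}(n^{-1/2})$. Efficiency refers to the smoothed curve $g_h$ for a given kernel and bandwidth. Independence of $X$ and $\varepsilon$ is essential to the construction. A version tuned for moderate samples remains to be developed.

## Appendix A. Proofs of technical results

Throughout, $n$ is large, and the positive constants $c$ and $C$ may depend on the model. We write $\tilde O(x_n)$ for $O(x_n\Lambda^C)$. "With high probability" means with probability $1-O(n^{-2})$. Each step of the procedure is analysed conditionally on the earlier pilot parts, on the event that the earlier conclusions hold.

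We use one maximal inequality. Suppose that a class of functions $\chi$ is bounded by $\bar B$, has second moments at most $\varsigma^2$, and is covered by $n^C$ brackets of $L^1$ length $\bar B/n$. Let $\mathbb P_k$ be the empirical mean of $k\le n$ observations. Bernstein's inequality and a union bound over the bracket ends give, with high probability,
$$\sup_\chi|\mathbb P_k\chi-\mathbb E\chi|\le C\{\varsigma(\Lambda/k)^{1/2}+\bar B\Lambda/k\}. \tag{A.1}$$
Each class below is a union of polynomially many families. Each family is monotone in one parameter, or is Lipschitz in at most two parameters with polynomial range and constant. The bracketing condition therefore holds.

Write $f_\theta=f(\cdot-\theta)$, and let $F_\theta$ be the corresponding measure. Let $q=\int p(z)f_{g(z)}\,dz$ be the density of $Y$, and put $q_k=\int_{B_k}q$. By (C1), $\int|f'|<\infty$. Hence $f$ is bounded and $\|f_\theta-f_{\theta'}\|_1\le C|\theta-\theta'|$.

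Under (C5), put $\langle a\rangle=\mathbb Ea(\varepsilon-t)$. Then
$$\kappa:=\langle\rho\rangle=H(t)>0,\qquad\langle\psi\rangle=H'(t)=0,\qquad\beta:=\langle\psi'\rangle=-H''(t)>0 .$$

### A.1. Auxiliary lemmas

Lemma A.1 uses only (C1)–(C3). The other lemmas also use (C5).

**Lemma A.1.** *We have $\int q'^2/q<\infty$ and $\sup_{\theta\in\Theta}\int f_\theta^2/q<\infty$. For all $\eta>0$ and $\theta\in\Theta$,*
$$\sum_{k:\ q_k\le\eta b}F_\theta(B_k)\le C\Lambda(\eta+b). \tag{A.2}$$

*Proof.* The Cauchy–Schwarz inequality gives $q'^2/q\le\int p(z)f_{g(z)}'^2/f_{g(z)}\,dz$, which proves the first claim.

Let $\theta$ belong to the closure $\Theta_j$ of the range of $g$ on piece $j$. If $\Theta_j$ is a single point, then $q\ge cf_\theta$, and both remaining claims follow.

Otherwise $\Theta_j$ is an interval, of length $2\gamma$ say. Since $g$ is Lipschitz on the piece and $p\ge c$, the law of $g(X)$ dominates a positive multiple of Lebesgue measure on $\Theta_j$. This interval contains $[\theta-\gamma,\theta]$ or $[\theta,\theta+\gamma]$. The two cases are mirror images, so take the first. Then
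$$q(y)\ge c\Psi(y),\qquad\text{where }\Psi(y)=F_\theta[y,y+\gamma].$$
Also $f_\theta(y)\le\Psi(y)/\gamma+\int_y^{y+\gamma}|f_\theta'|$. By Cauchy–Schwarz,
$$\frac{f_\theta^2(y)}{\Psi(y)}\le\frac{2\Psi(y)}{\gamma^2}+2\int_y^{y+\gamma}\frac{f_\theta'^2}{f_\theta}.$$
The right side integrates to $2/\gamma+2\gamma\,\mathbb E\ell^2(\varepsilon)$. This proves the second claim.

For (A.2), arrange the bins in $O(\Lambda)$ consecutive groups, each of total length at most $\gamma$. In a group, let $B_k$ be the leftmost bin with $q_k\le\eta b$. It has $F_\theta$-mass at most $Cb$. For every $y\in B_k$, the later bins of the group lie in $[y,y+\gamma]$. Their total mass is therefore at most $C\inf_{B_k}q\le C\eta$. Summing over the groups gives (A.2). ∎

**Lemma A.2.** *The functions $\bar\ell$ and $I$ are continuous on $\Theta$, and $\inf_\Theta I>0$. Also $\nu_j^-\ne\nu_j^+$ for every $j$.*

*Proof.* By (C5), $\pi\ge c$ almost everywhere on $\Theta+t+[-A,A]$, so $\mathbb E\pi(\theta+\varepsilon)\ge c\kappa$. Continuity now follows from the continuity of translation in $L^1$.

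Integration by parts gives $\mathbb E\psi(\varepsilon-t)\{\ell(\varepsilon)-\bar\ell(\theta)\}=\beta$. Therefore
$$\beta^2\le I(\theta)\,\mathbb E\frac{\psi^2(\varepsilon-t)}{\pi(\theta+\varepsilon)}\le CI(\theta).$$

Finally, with $\theta_\pm=g(s_j\pm)$,
$$\int\rho(y-\theta_+-t)(f_{\theta_+}-f_{\theta_-})(y)\,dy=H(t)-H(t+d_j)>0.$$
So $f_{\theta_+}$ and $f_{\theta_-}$ differ on a subset of $U$ of positive measure. ∎

**Lemma A.3.** *With high probability, $\widehat J=J$, and for all $j$ we have $|\tilde s_j-s_j|\le2\omega$ and $|\widehat s_j-s_j|\le4\omega$.*

*Proof.* Since $m\omega\sim\Lambda^3$, (A.1) gives $\sup_{k,y}|\widehat F_k(y)-\mathbb E\widehat F_k(y)|\le C/\Lambda$.

If intervals $k-1$, $k$ and $k+1$ contain no jump, the means of $\widehat F_{k-1}$ and $\widehat F_{k+1}$ differ by $O(\omega)$. Then $k$ is not flagged. If interval $k$ contains $s_j$, these means are within $O(\omega)$ of the distribution functions of $\nu_j^-$ and $\nu_j^+$. Then $k$ is flagged, by Lemma A.2.

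Thus there are exactly $J$ runs. Each has at most three intervals and contains its jump. The bound on $\widehat s_j$ follows from the last sentence of Step 5. ∎

**Lemma A.4.** *With high probability, the following statements hold uniformly in $\theta\in\Theta$.*

*(a) For every absolutely continuous $\chi$ that vanishes outside $\widehat U$,*
$$\Big|\int(\widehat w\pi-1)\chi f_\theta\Big|\le\tilde O(n^{-1/2})\int|\chi'| .$$

*(b) For every fixed compact $\mathcal K\subset U$, we have $\mathcal K\subset\widehat U$ and $\int_{\mathcal K}|\widehat w^2\pi-1/\pi|f_\theta=o(1)$.*

*Proof.* Let $\bar\pi_k=\mathbb P(\delta=1\mid Y\in B_k)$, with $\bar\pi_k=1$ if $q_k=0$. By Bernstein's inequality, with high probability, for all $k$,
$$|N_k-mq_k|\le C\{(mq_k\Lambda)^{1/2}+\Lambda\},\qquad|M_k-mq_k\bar\pi_k|\le C\{(mq_k\bar\pi_k\Lambda)^{1/2}+\Lambda\}. \tag{A.3}$$
Call a bin *small* if $mq_k<\Lambda^5$. Call it *regular* if it is not small and $\bar\pi_k\ge1/(4\Lambda)$. These labels are not random.

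A bin that is neither small nor regular has $N_k\ge0.9\,mq_k$ and $\Lambda M_k\le mq_k/2+C\Lambda^2$. It is therefore not usable. On a regular bin, (A.3) gives $\widehat w=N_k/M_k=\{1+O(\Lambda^{-3/2})\}/\bar\pi_k$, and
$$\widehat w\bar\pi_k-1=\frac{N_k\bar\pi_k-M_k}{mq_k\bar\pi_k}+O\Big(\frac{\Lambda^2}{mq_k}\Big). \tag{A.4}$$
By (A.2) with $\eta=\Lambda^5b$, the small bins have total $F_\theta$-mass $\tilde O(n^{-1/2})$. Since $\widehat w\le\Lambda^2$, they are negligible in the integrals of both (a) and (b).

(a) Normalise so that $\int|\chi'|=1$; then $|\chi|\le1$. It suffices to integrate over all regular bins, on which we write
$$\widehat w\pi-1=\frac{\pi-\bar\pi_k}{\bar\pi_k}+\frac{\pi}{\bar\pi_k}(\widehat w\bar\pi_k-1). \tag{A.5}$$

*The first term of (A.5).* Let $c_k=q_k^{-1}\int_{B_k}\chi f_\theta$. Since $\int_{B_k}(\pi-\bar\pi_k)q=0$, we may replace $\chi f_\theta$ by $\chi f_\theta-c_kq$. This continuous function has integral zero on $B_k$, so it is bounded there by its variation on $B_k$. The contribution is thus at most
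$$4\Lambda b\Big\{\int|(\chi f_\theta)'|+\sum_k\frac{F_\theta(B_k)}{q_k}\int_{B_k}|q'|\Big\}\le4\Lambda b\Big\{C+\Big(\int\frac{f_\theta^2}q\int\frac{q'^2}q\Big)^{1/2}\Big\}.$$
By Lemma A.1 this is $\tilde O(n^{-1/2})$.

*The remainder in (A.4).* By (A.2) and $mb^2=1$,
$$\sum_{k\text{ regular}}\frac{F_\theta(B_k)}{mq_k}\le\int_0^1\sum_{k:\ q_k\le1/(mu)}F_\theta(B_k)\,du\le\int_0^1\min\{1,C\Lambda b/u\}\,du=\tilde O(n^{-1/2}).$$
So this remainder contributes $\tilde O(n^{-1/2})$.

*The linear term in (A.4).* Since $\chi(y)=\int\chi'(u)\mathbf 1\{u\le y\}\,du$, it suffices to treat $\chi=\mathbf 1_{[u,\infty)}$, uniformly in $u$ and $\theta$. The contribution is then the average over $\mathcal S_2$ of the centred variables
$$\sum_{k\text{ regular}}\mathbf 1_{B_k}(Y_i)\,\frac{\bar\pi_k-\delta_i}{q_k\bar\pi_k^2}\int_{B_k\cap[u,\infty)}\pi f_\theta .$$
Lemma A.1 gives $\sum_kF_\theta(B_k)^2/q_k\le C$. Hence these variables have variance at most $C\Lambda^4$ and are bounded by $C\Lambda^2\sqrt m$. By (A.1), their average is $\tilde O(n^{-1/2})$, uniformly.

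(b) Bins that meet $\mathcal K$ have $\bar\pi_k\ge c$. By (A.3) they are usable, and each is small or regular. On the regular ones,
$$|\widehat w^2\pi-1/\pi|\le o(1)+C|\pi-\bar\pi_k|.$$
The step function with values $\bar\pi_k$ is an $L^2(q)$ projection of $\pi$, on a partition whose mesh tends to zero. It therefore converges to $\pi$ in $L^2(q)$ on $\mathcal K$. Cauchy–Schwarz and Lemma A.1 finish the proof. ∎

Let $\mathcal Z$ be the union of the closed intervals joining $s_j$ to $\tilde s_j$. Its length is $\tilde O(1/n)$. After $\mathcal Z$ is removed, each cell lies in a single true piece. Put
$$\Delta=g+t-\tilde g,\qquad\Gamma=\kappa p/\tilde p-1 .$$

**Lemma A.5.** *With high probability, the following statements hold.*

*(a) $\tilde g$ and $1/\tilde p$ are bounded on $[0,1]$. Uniformly outside $\mathcal Z$, both $\Delta$ and $\Gamma$ are $\tilde O(n^{-1/3})$.*

*(b) $\widehat t=t+\mathbb EY-\bar Y+\tilde O(n^{-1/2})$.*

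*(c) The constraints (2.5) are feasible in every cell, and $|\widehat\varphi|\le C\Lambda^3$. Uniformly in $z\notin\mathcal Z$,*
$$p(z)\,\mathbb E'(\widehat\varphi\mid X=z)=\Delta(z)+\tilde O(n^{-1/2}).$$

*Proof.* (a) Let $z\in D\setminus\mathcal Z$. Apply Lemma A.4(a) to translates of $\rho$ and $\psi$. Apply (A.1) with $\bar B=C\Lambda^2/|D|$ and $\varsigma^2=C\Lambda^4/|D|$. Uniformly over blocks and admissible $\theta$, we get
$$\widehat H_D^{(k)}(\theta)=p(z)H^{(k)}(\theta-g(z))+\tilde O(n^{-1/3}),\qquad k=0,1 .$$
By Lemma A.4(b), the admissible set contains a fixed neighbourhood of $\Theta+t$. The function $H$ is continuous, vanishes at infinity and has a unique maximiser. Hence $\tilde g(z)-g(z)\to t$ uniformly.

The maximiser is therefore interior, so $H'(\tilde g(z)-g(z))=\tilde O(n^{-1/3})$. Since $H''(t)<0$, this gives the bound on $\Delta$. The case $k=0$ then gives the bound on $\Gamma$. Boundedness follows because $\tilde g$ and $\tilde p$ are constant on blocks.

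(b) Given $X=z$, the residual of a new observation is $\tilde\varepsilon=\varepsilon-t+\Delta(z)$. Let $z\in G\setminus\mathcal Z$ and $a\in\mathcal A_G$. Lemma A.4(a) and Taylor's formula give
$$\begin{aligned}\mathbb E'\{\delta\widehat w(Y)a(\tilde\varepsilon)\mid X=z\}&=\langle a\rangle+\Delta(z)\langle a'\rangle+\tilde O(n^{-1/2}),\\ \mathbb E'\{\delta\widehat w(Y)a'(\tilde\varepsilon)\mid X=z\}&=\langle a'\rangle+\tilde O(n^{-1/3}).\end{aligned} \tag{A.6}$$
On $\mathcal Z$ all these terms are $\tilde O(1)$. By the restriction in Step 3, $\rho$ and $\psi$ belong to every $\mathcal A_G$.

Divide the four sums in (2.4) by $m$. By (A.6) and (A.1), they equal
$$\kappa\!\int p\tilde g+\tilde O(n^{-1/2}),\qquad\kappa+\tilde O(n^{-1/2}),\qquad\beta\!\int p\Delta+\tilde O(n^{-1/2}),\qquad\beta+\tilde O(n^{-1/3}).$$
Now use $\int p\Delta=\tilde O(n^{-1/3})$ and $\int p(\tilde g+\Delta)=\mathbb EY+t$.

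(c) For $a\in\mathcal A_G$, the functions $a$, $a'$ and $a^2$ have total variation $\tilde O(1)$. Write them as integrals of indicators of half-lines and apply (A.1). This shows that $\widehat P_G(a)$, $\widehat P_G(a')$ and $\widehat Q_G(a)$ are within $\tilde O(n^{-1/2})$ of their means, uniformly in $G$ and $a$.

Let $\bar\Delta$ and $\bar\Gamma$ denote averages over $G$; both are $\tilde O(n^{-1/3})$. Since $p/\tilde p=(1+\Gamma)/\kappa$, (A.6) gives
$$\begin{aligned}\kappa\widehat P_G(a)&=(1+\bar\Gamma)\langle a\rangle+\bar\Delta\langle a'\rangle+\tilde O(n^{-1/2}),\\ \kappa\widehat P_G(a')&=\langle a'\rangle+\tilde O(n^{-1/3}).\end{aligned} \tag{A.7}$$
Take $a=\psi$. Then $\psi/\widehat P_G(\psi')$ is feasible, and $\widehat P_G(\psi)/\widehat P_G(\psi')=\bar\Delta+\tilde O(n^{-1/2})$.

Inserting (2.5) in (A.7), we find that every feasible $a$ satisfies
$$\langle a'\rangle=\kappa+\tilde O(n^{-1/3}),\qquad\langle a\rangle=\tilde O(n^{-1/2}). \tag{A.8}$$
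The last claim follows from (A.6) and (A.8). The bound on $|\widehat\varphi|$ follows from $\widehat w\le\Lambda^2$ and $|a_G|\le\Lambda$. ∎

**Lemma A.6.** *With high probability,*
$$\sup_{z\notin\mathcal Z}\mathbb E'\{(\widehat\varphi-\varphi^*)^2\mid X=z\}=o(1).$$

*Proof.* Take any sequence of pilot samples for which all the preceding bounds hold, and any points $z=z_n\notin\mathcal Z$. Let $G$ be the cell of $z$. It suffices to prove convergence along subsequences on which $z\to z_0$ and $g(z)\to\theta\in\Theta$. Put
$$Q_z(a)=\frac{p(z)}{\tilde p(z)^2}\int\widehat w^2(y)\,\pi(y)\,a^2(y-\tilde g(z))\,f_{g(z)}(y)\,dy .$$
Then $p(z)\mathbb E'(\widehat\varphi^2\mid X=z)=Q_z(a_G)$.

Over $G\setminus\mathcal Z$, the functions $p$, $\tilde p$, $g$ and $\tilde g$ vary by $O(\Lambda^{-8})$. Moreover $\widehat w^2\le\Lambda^4$, while $a^2$ and its derivative are $O(\Lambda^2)$. So $Q_z(a)$ varies by $O(\Lambda^{-2})$ over this set. Consequently,
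$$\widehat Q_G(a)=Q_z(a)+o(1)\quad\text{uniformly in }a\in\mathcal A_G. \tag{A.9}$$

*Upper bound on the second moment.* Consider the $L^2$ space on the open set $U-\theta$ for the locally finite measure $f(e)\,de/\pi(\theta+e)$. Smooth compactly supported functions are dense in it. The functionals $a\mapsto\int af$ and $a\mapsto\int a\ell f$ are continuous on it.

The function $a^*=\kappa\,\pi(\theta+\cdot)\{\ell-\bar\ell(\theta)\}/I(\theta)$ has squared norm $\kappa^2/I(\theta)$. At $a^*$ the two functionals take the values $(0,\kappa)$. At $\rho(\cdot-t)$ they take the values $(\kappa,0)$, and at $\psi(\cdot-t)$ the values $(0,\beta)$.

Given $\eta>0$, approximate $a^*$ by a smooth function and then add small multiples of these last two functions. This yields $a^\circ\in C^2$, compactly supported in $U-\theta$, with
$$\int a^\circ f=0,\qquad\int(a^\circ)'f=\kappa,\qquad\|a^\circ\|^2\le\kappa^2\{1/I(\theta)+\eta\}.$$

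By (A.7), the function $a^\circ(\cdot+t)$ satisfies (2.5) up to $o(1)$. The matrix of $a\mapsto(\widehat P_G(a),\widehat P_G(a'))$ on the pair $(\rho,\psi)$ tends to $\operatorname{diag}(1,\beta/\kappa)$. Hence some function
$$a_n=a^\circ(\cdot+t)+o(1)\rho+o(1)\psi$$
satisfies (2.5) exactly.

Since $\tilde g\to\theta+t$ uniformly on $G$, the relevant translates of $a_n$ are supported in one compact subset of $U$. Thus $a_n\in\mathcal A_G$, by Lemma A.4(b). The minimality of $a_G$, (A.9) and Lemma A.4(b) now give
$$Q_z(a_G)\le Q_z(a_n)+o(1)\to\frac{\|a^\circ\|^2}{\kappa^2p(z_0)}.$$
As $\eta$ is arbitrary,
$$\limsup\ \mathbb E'(\widehat\varphi^2\mid X=z)\le\frac1{p(z_0)^2I(\theta)}. \tag{A.10}$$

*The cross moment.* Write $\bar a(y)=a_G(y-\tilde g(z))$. Then $\mathbb E'(\widehat\varphi\varphi^*\mid X=z)=T_n/\{\tilde p(z)p(z)I(g(z))\}$, where
$$T_n=\int\widehat w(y)\pi(y)\,\bar a(y)\{\ell(y-g(z))-\bar\ell(g(z))\}f_{g(z)}(y)\,dy .$$
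By (A.10), $\int\widehat w^2\pi\bar a^2f_{g(z)}\le C$. Since $\widehat w\ge1$, Lemma A.4(a) applied to $\bar a^2$ also gives $\int\bar a^2f_{g(z)}\le C$.

Choose a smooth compactly supported $\ell_0$ with $\mathbb E(\ell-\ell_0)^2(\varepsilon)\le\eta^2$. By Cauchy–Schwarz, replacing $\ell$ by $\ell_0$ in $T_n$ costs at most $C\eta$. Removing the factor $\widehat w\pi$ then costs $o(1)$, by Lemma A.4(a). Restoring $\ell$ costs at most $C\eta$.

Integration by parts and (A.8) evaluate the resulting integral:
$$\mathbb E'a_G'(\varepsilon-t+\Delta(z))-\bar\ell(g(z))\,\mathbb E'a_G(\varepsilon-t+\Delta(z))=\kappa+o(1).$$
Hence $T_n\to\kappa$, and the cross moment tends to $1/\{p(z_0)^2I(\theta)\}$. The moment $\mathbb E(\varphi^{*2}\mid X=z)$ has the same limit. Expanding the square and using (A.10) proves the lemma. ∎

### A.2. Proof of Theorem 2.2

(i) Uniformly in $|\lambda|\le M$, the score of $(X,Y)$ under $\mathbb P_\lambda$ is
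$$Z_\lambda=k_n(X)\{\ell(\varepsilon)-\bar\ell(\theta)+o(1)\}+O\big((h/n)^{1/2}\big),$$
where the last term comes from normalising the design density. By (1.2), one observation has Fisher information
$$i_n(\lambda)=\mathbb E_\lambda\delta Z_\lambda^2+\mathbb E_\lambda(1-\delta)\{\mathbb E_\lambda(Z_\lambda\mid Y)\}^2 .$$
By continuity of translation in $L^1$, $n$ times the first term tends to $p(x)I(\theta)\int K^2$.

For the second term, put $\zeta_n(y)=\mathbb P_\lambda(|X-x|\le h\mid Y=y)$. By the conditional Cauchy–Schwarz inequality and the same continuity, $n$ times this term is at most
$$C\int\{\ell^2(y-\theta)+1\}f_\theta(y)\,\zeta_n(y)\,dy+o(1).$$
Here $\zeta_n\le1$. At every $y$ with $q(y)>0$ we have $\zeta_n(y)=O(h)$, uniformly in $\lambda$. By Lemma A.1 this covers $F_\theta$-almost every $y$. Dominated convergence gives $n\,i_n(\lambda)\to p(x)I(\theta)\int K^2$, uniformly in $|\lambda|\le M$.

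The target $\sqrt{nh}\int L_xg_\lambda$ is affine in $\lambda$, with slope $\int K^2$. Take a squared-cosine prior on $[-M,M]$, whose Fisher information is $C/M^2$. The van Trees inequality [22] bounds the Bayes risk below by
$$\frac{(\int K^2)^2}{\sup_{|\lambda|\le M}n\,i_n(\lambda)+C/M^2}.$$
Let $n\to\infty$ and then $M\to\infty$.

(ii) Integration by parts gives $\mathbb E\varepsilon\{\ell(\varepsilon)-\bar\ell(\theta)\}=1$. If $\mathbb E\{\varepsilon^2/\pi(\theta+\varepsilon)\}<\infty$, apply Cauchy–Schwarz to $\varepsilon/\sqrt\pi$ and $\sqrt\pi\,(\ell-\bar\ell)$. This gives the inequality and its equality case.

For normal errors, equality forces $\pi(\theta+e)$ to be proportional to $e/\{e-\sigma^2\bar\ell(\theta)\}$. This function is bounded only if it is constant. Conversely, a constant $\pi$ gives equality. ∎

### A.3. Proof of Theorem 2.3

We use two standard coupling bounds, here and in Section A.6.

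- Let $n$ independent identically distributed points each fall in a set with probability $\alpha$. The points in that set form a process within total variation $n\alpha^2$ of the Poisson process with the same intensity.
- The total variation distance between two Poisson processes is at most the $L^1$ distance between their intensities.

*Positivity and finiteness.* With positive probability the limit experiment contains no points, and the posterior is then nondegenerate. So $R_j>0$.

By Lemma A.2, there is a set $B$ with $\nu_j^-(B)\ne\nu_j^+(B)$. Suppose that $\nu_j^-(B)>\nu_j^+(B)$; the other case is symmetric. Let $\gamma$ be the average of these two numbers. Let $S(z)$ be the number of points in $[-V,z]\times B$, minus $\gamma z$. Estimate $u$ by a maximiser $\widehat u$ of $S$.

For small $\lambda>0$, the constant $c=\lambda\gamma-\nu_j^+(B)(e^\lambda-1)$ is positive. The process $\exp[\lambda\{S(z)-S(u)\}+c(z-u)]$, $z\ge u$, is a martingale. Doob's inequality gives $\mathbb P(\widehat u-u\ge r)\le e^{-cr}$. The same argument applies to the left of $u$, with $c=\nu_j^-(B)(1-e^{-\lambda})-\lambda\gamma>0$. Hence $r_j(V)$ is bounded uniformly in $V$.

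*Lower bound.* Fix $V$. We may assume that $n|T-s_j|\le V$, so that the scaled loss is at most $2V$. Consider the complete cases with $n|X_i-s_j|\le V$. After rescaling, they form a process within total variation $O(1/n)$ of the limit experiment, uniformly in $u$.

Given these cases, the other observations are independent with a common law $Q_u$. Before normalisation, $Q_u$ depends on $u$ only through its incomplete part $(1-\pi)q^{(u)}$, where $q^{(u)}$ is the density of $Y$ under $\mathbb P_{j,u}$.

The difference $q^{(u)}-q$ is a signed mixture of densities $f_\theta$, $\theta\in\Theta$, with total weight $O(1/n)$. Lemma A.1 gives $\int(q^{(u)}-q)^2/q=O(n^{-2})$. The normalising constants are $1-O(1/n)$. So the squared Hellinger distance between $Q_u$ and $Q_0$ is $O(n^{-2})$.

Replacing $Q_u$ by $Q_0$ in all these observations therefore costs $O(n^{-1/2})$ in total variation. After this replacement they are only a randomisation. Thus the risk of $T$, averaged over $u\in[-V,V]$, is at least $r_j(V)-o(1)$. The minimax risk is nondecreasing in $V$, and the result follows. ∎

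### A.4. Proof of Theorem 2.4

The claim about $\widehat J$ is Lemma A.3. The claim about $\widehat\tau$ follows from Theorem 2.6, whose proof does not use the present theorem.

For a kernel $L$, put
$$T(L)=\int L\tilde g-\widehat t+\frac1{n_0}\sum_{i\in\mathcal S_0}L(X_i)\widehat\varphi_i .$$
Let $x$ lie in a true piece and $x'$ in the corresponding estimated piece, with $|x-x'|\le4\omega$. This covers $x'=\widehat\tau(x)$. It also covers $x'=x$ outside the intervals joining $s_j$ to $\widehat s_j$.

The domain of integration in (2.2) contains $[-1,0]$ or $[0,1]$, so $\mu_0\mu_2-\mu_1^2\ge c$. Hence $|L_x|\le C/h$, and
$$|\widehat L_{x'}(z)-L_x(z)|\le\frac{C\omega}{h^2}\mathbf 1\{|z-x|\le2h\}+\frac Ch\sum_{j=1}^J\mathbf 1\{|z-s_j|\le4\omega\}.$$
With high probability, every interval of length $4h$ contains $O(nh)$ covariates, and $O(\Lambda^4)$ covariates lie within $4\omega$ of a jump. Therefore, uniformly,
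$$\widehat g(x')=T(L_x)+\tilde O\big(1/(nh)\big).$$
By (C4), $1/(nh)=o(n^{-2/3})$.

(i) By Lemma A.5(c) and the bound on the length of $\mathcal Z$,
$$\mathbb E'L_x(X)\widehat\varphi=\int L_x\Delta+\tilde O(n^{-1/2})$$
uniformly in $x$. Also $\int L_x(\tilde g+\Delta)=g_h(x)+t$. Lemma A.5(b) and $\bar Y-\mathbb EY=O_{\mathbb P}(n^{-1/2})$ now give (i).

(ii) By (C4), the remainder in (i) is $o_{\mathbb P}((nh)^{-1/2})$. Up to this remainder, $\widehat g(x')-g^*(x)=D_1(x)+D_2(x)$. Here $D_1(x)$ is the centred average of $L_x(X_i)(\widehat\varphi_i-\varphi_i^*)$ over $\mathcal S_0$, and
$$D_2(x)=\frac{4m}n\Big\{\frac1{n_0}\sum_{i\in\mathcal S_0}L_x(X_i)\varphi_i^*-\frac1{4m}\sum_{i\notin\mathcal S_0}L_x(X_i)\varphi_i^*\Big\}.$$
By Lemma A.6, uniformly in $x$,
$$\mathbb E'L_x^2(X)(\widehat\varphi-\varphi^*)^2=o(1/h)+\tilde O\big(1/(nh^2)\big)=o(1/h),$$
where the middle term accounts for $\mathcal Z$. So $\mathbb E'D_1^2(x)=o(1/(nh))$. Also $\mathbb ED_2^2(x)=O(1/(\Lambda nh))$. These bounds hold at the points $s_j-$ as well. Chebyshev's inequality gives (ii).

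(iii) The fourth moment implies that $\max_i|\varphi_i^*|\le n^{1/4}$ with probability tending to one. Truncating $\varphi^*$ at this level changes $\mathbb EL_x(X)\varphi^*$ by $O(n^{-3/4})$.

Within each piece, $L_x$ is Lipschitz in $x$ with constant $C/h^2$. Apply (A.1) to the truncated terms, with $\bar B=Cn^{1/4}/h$. Take $\varsigma^2=o(1/h)$ for $D_1$ and $\varsigma^2=O(1/h)$ for $D_2$. This gives
$$\sup_x\{|D_1(x)|+|D_2(x)|\}=o_{\mathbb P}\Big(\sqrt{\frac\Lambda{nh}}\Big)+O_{\mathbb P}\Big(\frac1{\sqrt{nh}}+\frac{n^{1/4}\Lambda}{nh}\Big).$$
Since $nh\ge n^{2/3}$, (iii) follows. ∎

### A.5. Proof of Theorem 2.5

The difference $g^*(x_n)-g_h(x_n)$ is an average of independent centred variables. By Lemma A.2, its variance is $\sigma_n^2(x_n)\{1+o(1)\}$, which is of order $1/(nh)$. The standardised summands are bounded by
$$C(nh)^{-1/2}\{1+|\ell(\varepsilon_i)|\}\,\mathbf 1\{|X_i-x_n|\le h\},$$
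so Lindeberg's condition holds.

With probability tending to one, $x_n$ does not lie between any $s_j$ and $\widehat s_j$. Thus Theorem 2.4(ii) proves (i). The kernels $L_{s_j}$ and $L_{s_j-}$ vanish on opposite sides of $s_j$, so the two oracle sums are uncorrelated. The same argument proves (ii).

For (iii), Theorem 2.4(ii) gives, under the unperturbed model,
$$\sqrt{nh}\{\widehat g(x)-g_h(x)\}=\sum_{i=1}^nk_n(X_i)\varphi_i^*+o_{\mathbb P}(1).$$
Since $\sqrt f$ has a square integrable derivative, the laws $P_\lambda$ of one triple $(X,Y,\delta)$ satisfy
$$n\int\Big(\sqrt{dP_\lambda}-\sqrt{dP_0}-\tfrac12\lambda Z_0\sqrt{dP_0}\Big)^2\to0,$$
with $Z_0$ as in Section A.2. The scores $Z_{0,i}$ satisfy Lindeberg's condition. So the log likelihood ratio is $\lambda\sum_iZ_{0,i}-\frac12\lambda^2n\mathbb EZ_0^2+o_{\mathbb P}(1)$, and the models are contiguous.

The covariance of $\lambda\sum_iZ_{0,i}$ with $\sum_ik_n(X_i)\varphi_i^*$ is $\lambda\int K^2$. By Le Cam's third lemma [23, Chapter 6], the normal limit under $\mathbb P_\lambda$ is shifted by this amount. The shift equals $\sqrt{nh}\int L_x(g_\lambda-g)$, which proves (iii). ∎

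### A.6. Proof of Theorem 2.6

Let $s$ be the position of the jump under $\mathbb P_{j,u}$. Moving the jump by $O(1/n)$ preserves the Lipschitz constants and changes the one-sided limits by $O(1/n)$. So Lemma A.3 and all the bounds below are uniform over bounded $u$. Events of probability $O(n^{-2})$ contribute $o(1)$ to the scaled risk. We may therefore condition on $\widehat J=J$ and $|\tilde s_j-s|\le2\omega$.

*Estimation of the intensities.* Apply Bernstein's inequality to each of the $O(n^{1/6})$ parts $B$, and then Cauchy–Schwarz to the sum. With high probability,
$$\sum_B|\widehat\nu_j^\pm(B)-\nu_j^\pm(B)|=\tilde O(n^{-1/4}).$$
For a bounded part with $\int_B\pi>0$, let $\varpi_B$ be the probability measure on $B$ with density proportional to $\pi$. For any other part, let $\varpi_B$ be any probability measure on $B$. Put $\tilde\nu^\pm=\sum_B\widehat\nu_j^\pm(B)\varpi_B$.

On a bounded part, the $L^1$ distance between $\nu_j^\pm$ and $\nu_j^\pm(B)\varpi_B$ is at most $C|B|\int_B|f'_{g(s_j\pm)}|$. The unbounded part has mass $O(n^{-1/6})$, by Chebyshev's inequality. Consequently,
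$$\|\tilde\nu^\pm-\nu_j^\pm\|_1=O(n^{-1/12}). \tag{A.11}$$

*Comparison of risks.* Rescale $W_j$ by $n_0$ onto $[-V_n,V_n]$, where $V_n=\Lambda^9$. Let $u'$ be the image of $s$. On each part $B$ we have $d\tilde\nu^-/d\tilde\nu^+=\widehat\nu_j^-(B)/\widehat\nu_j^+(B)$. So (2.6) is exactly the posterior, for the uniform prior, in the Poisson experiment with measures $\tilde\nu^\pm$. Its median is the Bayes rule for absolute loss in that experiment.

For $|u'|\le V_n$, compare three laws: that of the rescaled complete cases of $\mathcal S_0$ in $W_j$, the Poisson law with $\nu_j^\pm$, and the Poisson law with $\tilde\nu^\pm$. By (A.11) and the coupling bounds, they are within total variation $\tilde O(n^{-1/12})$ of one another. The loss is at most $2V_n$. Hence the actual risk of the median, averaged uniformly over $|u'|\le V_n$, is at most
$$r_j(V_n)+o(1)\le R_j+o(1).$$

Because of $\xi$, the position $u'$ is uniform on a translate of $[-V_n,V_n]$ by at most $2\Lambda^4$, and is independent of $\mathcal S_0$. Its density is at most $1/(2V_n)$, and $\mathbb P(|u'|>V_n)\le\Lambda^4/V_n$.

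The interval $[\tilde s_j-2\omega,\tilde s_j+2\omega]$ contains $s$. Projecting onto it cannot increase the loss, and it bounds the scaled loss by $4\Lambda^4$. Therefore
$$n_0\,\mathbb E_{j,u}|\widehat s_j-s|\le R_j+4\Lambda^8/V_n+o(1)=R_j+o(1).$$
Since $n_0/n\to1$, the theorem follows. ∎

### A.7. Proof of Proposition 2.7

(i) Rescale so that $A=1$ and $\sigma\le1/6$. For $|u|\le1$ we have $\rho''(u)=-8(1-u^2)^2(1-7u^2)$. It follows that $|\rho''|\le8$ and $\rho''(u)\le-8+72u^2$ on $\mathbb R$.

Since $\mathbb E\varepsilon=0$, Taylor's formula gives $|H-\rho|\le4\sigma^2\le1/9$. Thus $H(0)\ge8/9$. For $|u|\ge1/4$, on the other hand, $H(u)\le(15/16)^4+1/9<8/9$. For $|u|\le1/4$,
$$H''(u)\le-8+72(\sigma^2+u^2)\le-3/2 .$$
So the maximiser is unique, is nondegenerate, and lies in $(-1/4,1/4)$.

(ii) The function $H$ is even. For $u\ge0$,
$$H'(u)=\int_0^\infty\{\rho(e-u)-\rho(e+u)\}f'(e)\,de\le0 .$$
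Moreover $H''(0)=-2\int_0^A\rho'f'<0$, because $\rho'<0$ on $(0,A)$ and $f(A)<f(0)$. Hence $0$ is the unique maximiser. ∎
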